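# A phase transition in condition based maintenance of networks that generate their own unscheduled opportunities

Claude

*Autonomous unpublished manuscript*

## Abstract

When an asset fails, the visit of the repair crew is an opportunity to maintain its neighbours. Such networks are usually analysed one asset at a time, with opportunities arriving as a Poisson process on the strength of the Palm–Khintchine theorem. We study the network itself, under imperfect repair and the policy that uses every opportunity. With two operational states, as in the delay time model, every undirected network forgets its initial state at a rate that does not depend on its size or shape. A similar bound holds for all concave hazard rates that vanish at age zero.

For identical assets on a random $d$-regular bipartite network, we determine the long-run failure rate as first the size and then $d$ tend to infinity. With two operational states and no scheduled opportunities, the Poisson prediction, of order $d^{-1/2}$, is asymptotically exact. With $k\ge3$ states the prediction is of order $d^{-(k-1)/k}$, but the true rate tends to half that of an isolated asset. One side of the network suffers almost all failures and shields the other, for a time exponential in the number of assets. This division survives scheduled opportunities whenever repair is imperfect. For gamma lifetimes the transition occurs at shape parameter 2. Finally, a minimum-age rule restores the predicted order on every network of minimum degree $d$.

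## 1 Introduction

Sending a crew to a wind turbine or a medical scanner is expensive. Once a failure has forced such a trip, the crew can service nearby assets at little extra cost. These *unscheduled opportunities* supplement the *scheduled opportunities* of a periodic maintenance plan.

Drent, Kapodistria and Resing (2019) found the optimal policy and its cost for a single asset that has both kinds of opportunities, two operational states and imperfect repair. The rest of the network enters their model as a Poisson stream. They single out the joint degradation process of the network as the main subject for further work, and they also ask about more than two states.

The Poisson assumption is motivated by the superposition of many independent failure processes. In a network, however, those processes are not independent. A repair that prevents a failure also removes an opportunity for the neighbours, which then fail more often and trigger further repairs. An asset owner therefore needs to know:

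(i) Does the network settle into its long-run behaviour in a reasonable time?

(ii) Does the Poisson model give the right failure rate when every asset has many neighbours?

(iii) Can a policy that is optimal in the Poisson model be trusted in the network?

**Main contributions.** We show that the two extensions proposed by Drent et al. are linked, and that their model sits exactly at a phase transition.

1. For two operational states, the answer to (i) is yes on every undirected network. The assets may differ, and there may be a calendar and a common time threshold (Theorem 1).
2. For identical assets on almost all large bipartite networks of large degree, without scheduled opportunities, the answer to (ii) is yes for two states (Theorem 2). It is no for three or more (Theorem 3), where the predicted failure rate tends to zero while sharing in fact removes only half of the failures. Theorem 3 also allows scheduled opportunities if repair is imperfect.
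3. On these networks, with three or more states, no scheduled opportunities and cheap preventive maintenance, the answer to (iii) is no by an unbounded factor. A local rule recovers the predicted order of the failure rate (Section 5).

**Outline of this paper.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the main results, and Section 5 treats the minimum-age rule. Section 6 gives a numerical illustration and Section 7 concludes. The longer proofs are in the appendices.

## 2 Literature review

Opportunistic replacement goes back to Radner and Jorgenson (1963). Dekker and Dijkstra (1992) analysed age limits under Poisson opportunities. Kalosi et al. (2016), Zhu et al. (2017) and Drent et al. (2019) combined Poisson opportunities with a calendar. In these models the opportunity stream does not react to the maintenance policy. Among recent multi-asset studies, Verleijsdonk et al. (2024) combine monotonicity results with reinforcement learning, and Arabzadeh Jamali and Pham (2026) compute the cost of threshold policies for exchangeable three-state components. Neither concerns the validity of the Poisson reduction.

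Elsewhere this reduction is called the Poisson hypothesis. Baccelli et al. (2020) prove it for replica limits of discrete-time networks, and Rybko et al. (2009) construct queueing networks in which it fails.

The closest precedents for Theorem 3 are systems in which activity suppresses neighbouring activity. Symmetry breaking occurs in loss networks (Kelly, 1985, 1991) and in inhibitory neural networks (Cottrell, 1992). Dyer et al. (2002) and Mossel et al. (2009) prove slow mixing of the hard-core model on random regular bipartite graphs, and we borrow this class of graphs from them. Their arguments use an explicit Gibbs measure, which is not available here.

Our tools include weighted coupling, as in Bubley and Dyer (1997), and exponential drift bounds, as in Hajek (1982). Locating a stationary law by comparing entrance and exit probabilities is the idea behind Freidlin–Wentzell theory. To our knowledge, the cancellation behind Theorem 1 and the dichotomy of Theorems 2 and 3 are new.

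## 3 Model description

The assets are the vertices of a finite undirected graph $G$. Each passes through operational states $k,k-1,\dots,1$, where $k\ge2$, and then fails. State $k$ is perfect, and the time spent in state $s$ is exponential with rate $\mu_s$. The delay time model is the case $k=2$.

A failed asset is replaced at once at cost $c_{\rm cm}$, and each of its neighbours receives an unscheduled opportunity (USO). All assets receive a scheduled opportunity (SO) at times $\tau,2\tau,\dots$. We write $\tau=\infty$ if there are no SOs. Preventive maintenance costs $c^{\rm uso}_{\rm pm}$ at a USO. At either kind of opportunity it restores the perfect state with probability $p\in(0,1]$, independently of everything else, and otherwise changes nothing.

Unless stated otherwise, we use the policy $\pi_{\rm all}$, which maintains every asset that is not perfect at each of its opportunities.

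**Ages.** Toss the success coin for perfect assets too. This changes nothing, because sojourn times are exponential. Call a failure or a successful toss a *renewal*, and let $a_i$ be the time since the last renewal of asset $i$. Given all past failures and tosses, asset $i$ fails at rate $h(a_i)$, where $h$ is the hazard rate of its lifetime. Its USOs arrive with intensity
$$\Lambda_i=\sum_{j\sim i}h(a_j).$$

This description makes sense for general lifetimes. Our standing assumption is:

**(H)** $h$ is continuous, bounded and nondecreasing, and $h(a)\sim\kappa a^\theta$ as $a\downarrow0$, for some $\kappa,\theta>0$.

It implies that, for some constants $\kappa_1,\kappa_2>0$,
$$\kappa_1\psi\le h\le\kappa_2\psi,\qquad \psi(a):=\min(a,1)^\theta. \tag{1}$$
The $k$-state lifetime has a log-concave density and satisfies (H) with $\theta=k-1$ and $\kappa=\mu_1\cdots\mu_k/(k-1)!$.

Under (H), a finite network has a unique stationary regime (Appendix A). If $\tau<\infty$, we give the calendar a uniformly distributed phase in this regime. Let $f(G)$ be the long-run number of failures per asset per time unit. Let $f_0>0$ be the same quantity for an isolated asset, which has SOs but no USOs.

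**The Poisson model.** Let $\Phi(\nu)$ be the failure rate of one asset whose successful USOs form a Poisson process of rate $\nu$. This function is continuous and nonincreasing. On a $d$-regular network, consistency requires the USO rate $\lambda=df_{\rm P}$, where $f_{\rm P}$ is the unique solution of
$$f_{\rm P}=\Phi(p\,d\,f_{\rm P}).$$
In this model the stationary probability that the age exceeds $a$ lies between $e^{-\nu a}-(\kappa_2+1/\tau)a$ and $e^{-\nu a}$. Hence $\Phi(\nu)\sim\kappa\Gamma(\theta+1)\nu^{-\theta}$ as $\nu\to\infty$, and
$$f_{\rm P}\sim\big(\kappa\Gamma(\theta+1)\big)^{1/(\theta+1)}(pd)^{-\theta/(\theta+1)},\qquad d\to\infty. \tag{2}$$

## 4 Long-run behaviour of the network

### 4.1 Concave hazard rates

The first theorem allows asset-specific success probabilities $p_i$. It also allows the policy to decline all USOs during the last $\tilde t$ time units before each SO, as in Drent et al. (2019), provided that $\tilde t$ is common to all assets.

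**Theorem 1.** *Consider two copies of any finite network, with the same calendar and arbitrary initial states.*

*(a) Suppose that each asset has a continuous, concave, nondecreasing hazard rate $h_i$ with $h_i(0)=0$, not necessarily bounded. Let $w_i=p_i^{-1}/\sum_jp_j^{-1}$. The copies can be coupled so that*
$$\sum_i w_i\,\mathbb E\big|h_i(a_i(t))-h_i(a_i'(t))\big|\le\frac1t,\qquad t>0 .$$

*(b) Suppose that each asset has two operational states, with rates $\mu_{1,i}$ and $\mu_{2,i}$. Let $v_i=\mu_{1,i}/p_i$. The copies can be coupled so that their vectors of conditions differ at time $t$ with probability at most*
$$\frac{\sum_iv_i}{\min_iv_i}\,\exp\Big(-t\min_i(\mu_{1,i}+\mu_{2,i})\Big).$$

*Proof.* See Appendix A. ∎

For $N$ identical assets, the bound in (b) is $Ne^{-(\mu_1+\mu_2)t}$ on every graph. A simulation therefore needs a warm-up period of only order $\log N$.

From now on the assets are identical and all opportunities are used. We say that a statement holds on *almost all bipartite networks of degree $d$* if its probability tends to 1 as $n\to\infty$, when $G$ is a uniformly random simple $d$-regular bipartite graph with sides $A$ and $B$ of size $n$. These graphs have few short cycles, so they appear favourable to the Palm–Khintchine argument.

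**Theorem 2.** *Assume (H) and let $h$ be concave, so that $\theta\le1$. For every $\varepsilon>0$ and all sufficiently large $d$, the following hold on almost all bipartite networks of degree $d$.*

*(a) If $\tau=\infty$, then, in the stationary regime,*
$$\Big|\frac{f(G)}{f_{\rm P}}-1\Big|\le\varepsilon,\qquad \frac1{2n}\sum_j\mathbb E\,|\Lambda_j-df_{\rm P}|\le\varepsilon\,df_{\rm P}.$$

*(b) If $\theta=1$ and $\tau$ is any fixed period, then $f(G)\le(1+\varepsilon)f_{\rm P}$.*

*Proof.* See Appendices B and C. ∎

The second inequality in (a) is a Palm–Khintchine theorem for these dependent streams. It says that the USO intensity of a typical asset is asymptotically equal to the constant used in the Poisson model.

### 4.2 Superlinear hazard rates

**Theorem 3.** *Assume (H) with $\theta>1$, and suppose that $\tau=\infty$ or $p<1$. For every $\varepsilon>0$ there is a $T$ such that, for all sufficiently large $d$, the following hold on almost all bipartite networks of degree $d$.*

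*(a) The long-run failure rate satisfies*
$$\big|f(G)-\tfrac12f_0\big|\le\varepsilon .$$

*(b) Suppose that initially all ages on $A$ are at least 1 and all assets on $B$ are new. For every integer $0\le t\le e^{n/d}$, the expected number of failures per asset per time unit during $(t,t+T]$ is within $\varepsilon$ of $f_0$ on $A$, and is at most $\varepsilon/d$ on $B$.*

*Proof.* See Appendices B and D. ∎

By (2), the Poisson model underestimates the corrective maintenance cost by a factor of order $d^{\theta/(\theta+1)}$. Interchanging $A$ and $B$ in (b) shows that the conclusion of Theorem 1(a) also fails.

The intuition is as follows. Since $\Phi(\nu)$ behaves like $\nu^{-\theta}$, one percent more failures on $A$ cause about $\theta$ percent fewer on $B$. These in turn cause about $\theta^2$ percent more on $A$. An imbalance thus grows when $\theta>1$. The delay time model is the borderline case $\theta=1$, and the proof of Theorem 2 relies on Theorem 1 to settle it.

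Imperfect repair is what carries the imbalance past the SOs. If $p=1$ and $\tau<\infty$, the first SO erases the initial state.

### 4.3 Special cases

In this subsection $\tau=\infty$. Limits refer to almost all bipartite networks of degree $d$, with $d\to\infty$.

In the case of *sequential degradation* with $k=2$, the hazard rate solves $h'=(\mu_1-h)(\mu_2-h)$ with $h(0)=0$, so it is concave. Theorems 2 and 3 give
$$f(G)\sim\sqrt{\frac{\mu_1\mu_2}{pd}}\quad(k=2),\qquad\qquad f(G)\to\frac{1}{2\sum_s\mu_s^{-1}}\quad(k\ge3).$$
Adding a third operational state lengthens every lifetime, yet it multiplies the number of failures by a factor of order $\sqrt d$.

For $k=2$, balancing the flows into and out of state 1 gives the cost per asset per time unit as
$$c_{\rm cm}f+\frac{c^{\rm uso}_{\rm pm}}p\Big(\mu_2-\frac{\mu_1+\mu_2}{\mu_1}f\Big).$$
This holds both in the network and in the Poisson model, so Theorem 2 also validates the predicted cost.

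In the case of *gamma lifetimes* with shape $\beta>1$ and unit scale, (H) holds with $\theta=\beta-1$, and
$$1/h(a)=\int_0^\infty(1+u/a)^{\theta}e^{-u}\,du .$$
For $\theta\le1$, this shows that $h$ is a weighted harmonic mean of the concave functions $(a/(a+u))^\theta$, so $h$ is concave. The Poisson prediction is therefore asymptotically exact **if and only if $\beta\le2$**. The same threshold holds for the capped Weibull hazard rate $\kappa\min(a,R)^{\beta-1}$, for any $R>0$.

The case of a *failure-free period* lies outside (H). It reduces to a classical model, and it shows that long-range effects also occur on a planar grid.

**Proposition 1.** *Let $h(a)=\mu\mathbf 1_{\{a\ge\ell\}}$, $p=1$ and $\tau=\infty$. On any finite network, the set $J$ of assets that failed in the last $\ell$ time units has stationary law proportional to $(\mu\ell)^{|J|}$ on the independent sets of $G$. Asset $i$ fails at rate $\mathbb P(i\in J)/\ell$.*

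*Proof.* Asset $i$ fails at rate $\mu$ exactly when neither it nor a neighbour belongs to $J$. This is a loss network with a unit resource at every vertex and edge. Calls of type $i$ arrive at rate $\mu$ and hold vertex $i$ and its edges for a time $\ell$. The stationary law of a loss network is the product of Poisson weights restricted to feasible states, and it depends on holding times only through their means (Burman et al., 1984; Kelly, 1991). Little's law gives the failure rate. ∎

This law is the hard-core model. On the park $\{(x,y)\in\mathbb Z^2:|x|+|y|\le R\}$, it coincides with the law obtained by occupying all outside sites of the same parity as $R$. For large $\mu\ell$, even and odd boundary conditions give different limiting occupation probabilities at the origin (Dobrushin, 1968). Adding one outer ring of turbines then changes the failure rate at the centre by an amount that does not vanish as $R\to\infty$.

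## 5 Declining early opportunities

The imbalance of Theorem 3 arises because an asset that is renewed very often stops generating opportunities. The age limit of Dekker and Dijkstra (1992) prevents this. Let $\pi_{\rm age}$ ignore SOs and use a USO only if the age is at least
$$a_*=d^{-1/(\theta+1)}.$$
In the $k$-state model the operator tosses the coin for perfect assets, so the ages are known.

**Proposition 2.** *Assume (H). On every network of minimum degree at least $d$, each asset has long-run failure rate at most $Cd^{-\theta/(\theta+1)}$ under $\pi_{\rm age}$. The constant $C$ depends only on $h$ and $p$.*

*Proof.* Consider a window of length $2a_*$ and an asset that does not fail in it. If it is not renewed in the first half, it ages throughout that half. Otherwise it runs undisturbed from age 0 to age $a_*$. In both cases its integrated hazard is at least
$$\int_0^{a_*}h\ \ge\ \frac bd,\qquad b:=\frac{\kappa_1}{\theta+1}.$$
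Hence $\int\Lambda_j\ge b$ over any window in which asset $j$ receives no USO.

The process $\mathbf 1_{\{\text{no USO so far}\}}\exp(\int\Lambda_j)$ is a martingale of mean one. Given the past, a window therefore contains a USO with probability at least $1-e^{-b}$. For $t\ge(2m+1)a_*$, it follows that
$$\mathbb P\big(a_j(t)>(2m+1)a_*\big)\le\big(1-p(1-e^{-b})\big)^m .$$
By (1), $\limsup_t\mathbb E\,h(a_j(t))\le Ca_*^\theta$. ∎

**Corollary 1.** *Let $k\ge3$, $\tau=\infty$ and $c^{\rm uso}_{\rm pm}\le p\,c_{\rm cm}f_{\rm P}/\mu_k$. Then $\pi_{\rm all}$ is optimal in the Poisson model with the consistent rate $\lambda=df_{\rm P}$. For all large $d$, on almost all bipartite networks of degree $d$, it costs at least $c\,d^{(k-1)/k}$ times as much as $\pi_{\rm age}$. The constant $c>0$ depends only on $p$ and $\mu_1,\dots,\mu_k$.*

*Proof.* Let $g\ge c_{\rm cm}f_{\rm P}$ be the cost rate of $\pi_{\rm all}$ in the Poisson model. Its relative values, with $V(k)=0$ and $V(0)=c_{\rm cm}$, satisfy
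$$g=\mu_kV(k-1),\qquad g=\mu_s\big(V(s-1)-V(s)\big)-\lambda\big(pV(s)-c^{\rm uso}_{\rm pm}\big),\quad1\le s<k .$$
The first equation gives $pV(k-1)\ge c^{\rm uso}_{\rm pm}$. By downward induction, the second gives $V(s-1)>V(s)\ge c^{\rm uso}_{\rm pm}/p$. So $\pi_{\rm all}$ satisfies the optimality equations.

In the network, $\pi_{\rm all}$ costs at least $c_{\rm cm}f_0/3$ per asset, by Theorem 3. Under $\pi_{\rm age}$, each successful repair follows a departure from state $k$, so repairs are attempted at rate at most $\mu_k/p$. They cost at most $c_{\rm cm}f_{\rm P}$ per time unit. Proposition 2 and (2) complete the proof. ∎

## 6 Numerical illustration

The proofs give no useful bound on the degree at which the imbalance appears. The following calculation suggests one. It concerns the Poisson equations only and is not a theorem about the network.

Take $\tau=\infty$, all $\mu_s=1$, and $m=pd$. For $k=3$ we have $\Phi(\nu)=1/(\nu^2+3\nu+3)$. Allow the two sides to have different rates, so that $\nu_A=m\Phi(\nu_B)$ and $\nu_B=m\Phi(\nu_A)$. An unequal solution satisfies
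$$\nu_A\nu_B=3,\qquad \nu_A+\nu_B=m/3-3.$$
It exists for $m>9+6\sqrt3\approx19.4$, and its average failure rate is $1/6-3/(2m)$.

| $pd$ | $f_{\rm P}$, $k=2$ | $f_{\rm P}$, $k=3$ | Unequal solution, $k=3$ |
|---|---|---|---|
| 7 | 0.261 | 0.143 | none |
| 26 | 0.161 | 0.077 | 0.109 |
| 124 | 0.082 | 0.032 | 0.155 |
| 999 | 0.031 | 0.009 | 0.165 |

The last column increases with the amount of sharing. Its limit is the value $f_0/2=1/6$ of Theorem 3.

## 7 Conclusion

Having many neighbours does not by itself justify the Poisson model. On large random bipartite networks of large degree, without scheduled opportunities, the model is asymptotically exact for two operational states and wrong by an unbounded factor for three. In the latter case, imperfect scheduled maintenance does not remove the discrepancy, while a minimum age restores the predicted order of the failure rate.

Several questions remain. We have not classified non-concave hazard rates with $\theta\le1$, and Theorems 2 and 3 assume bounded hazard rates. With scheduled opportunities, Theorem 2 gives only an upper bound, and only for $\theta=1$. It would also be valuable to know which geographic networks become unbalanced under sequential degradation.

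## A Construction and proof of Theorem 1

**Construction.** Under (H), give each asset an independent Poisson process of *marks* of rate $\sup h$. A mark carries a uniform level in $[0,\sup h]$ and a coin for each neighbour. It causes a failure if its level is below the current hazard rate. Each SO carries one coin per asset.

Run all initial states with the same marks and coins. With positive probability there is no mark in $[0,1]$, and each asset has exactly one mark in $(1,2]$, with level below $h(1)$. On this event, throughout $[1,2]$ each asset has either the same age in all copies or age at least 1 in all copies. Every mark thus acts identically in all copies, and they agree at time 2. Coupling from the past gives the unique stationary regime.

**Part (a).** Write
$$u_i=h_i(a_i),\qquad u_i'=h_i(a_i'),\qquad m_i=\min(u_i,u_i'),\qquad \Delta_i=|u_i-u_i'|.$$
Let asset $i$ fail in both copies at rate $m_i$, and only in the copy with the larger hazard at rate $\Delta_i$. Use common coins. We bound the drift of $\sum_i\Delta_i/p_i$.

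Ageing does not increase $\Delta_i$, because $h_i$ is concave and nondecreasing. An SO does not increase it either.

A common failure of $i$ sets $\Delta_i$ to 0, and a one-sided failure sets it to $m_i$. The resulting drift of $\Delta_i$ is
$$-m_i\Delta_i+\Delta_i(m_i-\Delta_i)=-\Delta_i^2 .$$

Now let $j\sim i$, at a time when USOs are used. With probability $p_j$, a common failure of $i$ sets $\Delta_j$ to 0. With the same probability, a one-sided failure sets $\Delta_j$ to $u_j$ or $u_j'$, which raises it by at most $m_j$. Failures of $i$ therefore contribute at most
$$\Delta_im_j-m_i\Delta_j$$
to the drift of $\Delta_j/p_j$. This expression is antisymmetric in $(i,j)$, so the two directions of every edge cancel.

By Jensen's inequality, $D(t)=\sum_iw_i\,\mathbb E\Delta_i(t)$ satisfies
$$D(t)\le D(s)-\int_s^tD(r)^2\,dr,\qquad s\le t.$$
While $D>0$, the function $1/D$ is nondecreasing, with derivative at least 1 almost everywhere. Hence $D(t)\le1/t$.

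**Part (b).** Let $u_i=\mu_{1,i}$ in state 1 and $u_i=0$ in state 2. Replace ageing by a common clock of rate $\mu_{2,i}$ that puts asset $i$ in state 1 in both copies. This clock contributes drift $-\mu_{2,i}\Delta_i$. The other terms are unchanged, and now $\Delta_i^2=\mu_{1,i}\Delta_i$. So $\mathbb E\sum_i\Delta_i/p_i$ decays at rate at least $\min_i(\mu_{1,i}+\mu_{2,i})$. The sum starts at no more than $\sum_iv_i$, and it is at least $\min_iv_i$ whenever the copies differ. ∎

## B Edge counts in random networks

For $u:A\to[0,1]$ and $v:B\to[0,1]$, write $\bar u$ and $\bar v$ for their averages, and put
$$\langle u,v\rangle=\frac1n\sum_{i\in A,\ j\in B,\ i\sim j}u_iv_j .$$
Let $H$ be the binary entropy with natural logarithms. We use the bounds $H(x)\le x\log(e/x)\le2\sqrt x$ and $H\le1$.

**Lemma 1.** *On almost all bipartite networks of degree $d$, all sets $S\subset A$ and $S'\subset B$, of sizes $xn$ and $yn$, satisfy*
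$$\langle\mathbf 1_S,\mathbf 1_{S'}\rangle\ge dxy-2\sqrt{dxy\,(H(x)+H(y))}. \tag{3}$$

*Proof.* Match the $dn$ half-edges of $A$ uniformly to those of $B$. For fixed $d$, the result is simple with probability bounded away from zero, and it is then uniformly distributed (Wormald, 1999).

The number of edges between $S$ and $S'$ is hypergeometric with mean $m=ndxy$. It falls below $m-z$ with probability at most $e^{-z^2/(2m)}$ (Janson et al., 2000, Theorem 2.10). So (3) fails for a given pair with probability at most
$$e^{-2n(H(x)+H(y))}\le\binom n{xn}^{-2}\binom n{yn}^{-2}.$$
It cannot fail if either set is empty or a whole side. A union bound over the other pairs gives $\big(\sum_{s=1}^{n-1}\binom ns^{-1}\big)^2\to0$. ∎

**Lemma 2.** *Suppose that (3) holds.*

*(a) For $\epsilon\in(0,1)$ and $\rho=8\log(ed)/(\epsilon^2d)$,*
$$\langle u,v\rangle\ge(1-\epsilon)\,d\,(\bar u-\rho)^+(\bar v-\rho)^+ .$$

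*(b) If $S\subset A$ has size $xn$ with $x\ge\eta$, and $\log(ed^2)\le\eta d/32$, then*
$$\langle\mathbf 1_S,v\rangle\ge\frac{dx}2\Big(\bar v-\frac{32H(x)}{\eta d}-\frac1{d^2}\Big)^+ .$$

*Proof.* First take indicator functions of sets of sizes $xn$ and $yn$. In (a), if $x,y\ge\rho$, then
$$H(x)+H(y)\le(x+y)\log(ed)\le\epsilon^2dxy/4,$$
and (3) gives the lower bound $(1-\epsilon)dxy$. In (b), if $y\ge32H(x)/(\eta d)+d^{-2}$, then both $H(x)$ and $H(y)$ are at most $dxy/32$, and (3) gives $dxy/2$. In the remaining cases the asserted bounds are zero.

For general functions, write $u=\int_0^1\mathbf 1_{\{u>s\}}\,ds$, do the same for $v$, and use the convexity of the positive part. ∎

Both lemmas also hold with $A$ and $B$ interchanged.

## C Proof of Theorem 2

Choose the time unit so that $h\le1$. We work in the stationary regime. Put $f=f(G)$, and let $U_A$ and $U_B$ be the averages of $h(a_i)$ over the two sides.

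**Step 1: The sides are balanced.** Fix $d$, $t$ and the phase of the calendar. Let $U_A^0(t)$ and $U_B^0(t)$ be the averages in a copy started with all assets new. Theorem 1(a) gives $\mathbb E|U_A(t)-U_A^0(t)|\le2/t$, and the same holds for $B$.

In the new copy, marks outside the ball of radius $R$ around $i$ can affect $a_i(t)$ only along a path of $R$ assets carrying marks at increasing times. This has probability at most $(dt)^R/R!$. Up to that error, $h(a_i(t))$ is a function of the marks and coins in the ball.

The expected number of cycles of each fixed length is bounded as $n\to\infty$ (Wormald, 1999). Hence all but $o(n)$ of these balls are the same regular tree. Functions of disjoint balls are independent. Letting $n\to\infty$ and then $R\to\infty$, we see that $U_A^0(t)$ and $U_B^0(t)$ concentrate at the same constant. Since $t$ is arbitrary,
$$\mathbb E|U_A-U_B|\to0,\qquad\text{and, if }\tau=\infty,\qquad\mathbb E|U_A-f|+\mathbb E|U_B-f|\to0. \tag{4}$$
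Here $n\to\infty$, and the convergence is in probability over $G$.

**Step 2: Part (b).** Concavity and $\theta=1$ give $h'\le\kappa$. So ageing raises $U_B$ at speed at most $\kappa$, and all jumps lower it. Stationarity and Lemma 2(a) give
$$\kappa\ge(1-\epsilon)\,pd\;\mathbb E\big[(U_A-\rho)^+(U_B-\rho)^+\big].$$
By (4) and Jensen's inequality, $f\le\rho+\sqrt{\kappa/((1-\epsilon)pd)}+o(1)$. As $\rho=o(d^{-1/2})$, comparison with (2) proves (b).

**Step 3: The age distribution.** From now on $\tau=\infty$. Let $s(a)=\frac1{2n}\sum_j\mathbb P(a_j>a)$. Then $s(0)=1$, $f=\int s\,dh$, and the average of $\mathbb E\Lambda_j$ is $df$. Equating the rates of upcrossings and downcrossings of level $a$ gives
$$-s'(a)=\frac1{2n}\sum_j\mathbb E\big[(h(a_j)+p\Lambda_j)\mathbf 1_{\{a_j>a\}}\big]. \tag{5}$$
In particular $-s'\le2df$, so that $f\ge\frac12h(1/(4df))$. By (1), $f\ge c\,d^{-\theta/(\theta+1)}$ for some $c>0$ depending only on $h$. Thus $df\to\infty$ as $d\to\infty$.

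Fix $\epsilon<1/5$ and take $\rho$ from Lemma 2(a). Choose $d$ so large that $\rho\le\epsilon^2f$ and $pd\ge1/\epsilon$. By (4), we may assume that $\mathbb E|U_A-f|$ and $\mathbb E|U_B-f|$ are at most $\rho f/2$.

**Step 4: Upper bound.** Apply Lemma 2(a) in (5), with $h(a_i)$ on one side and $\mathbf 1_{\{a_j>a\}}$ on the other. With $\nu=(1-2\epsilon)pdf$, this gives
$$-s'\ge\nu(s-\rho)-pd\rho f/2\ge\nu(s-2\rho).$$
Hence $s(a)\le e^{-\nu a}+2\rho$, and
$$(1-2\epsilon^2)f\le\int_0^\infty e^{-z}h(z/\nu)\,dz. \tag{6}$$

**Step 5: Intensities and lower bound.** Suppose that a fraction $y>0$ of the assets in $B$ have $\Lambda_j<(1-2\epsilon)d(U_A-\rho)^+$. Applying Lemma 2(a) to this set gives $(1-\epsilon)(y-\rho)\le(1-2\epsilon)y$. So $y\le\rho/\epsilon\le\epsilon$. All other assets in $B$ satisfy
$$df-\Lambda_j\le d\,(2\epsilon f+\rho+|U_A-f|).$$
The same argument applies to $A$. The average of $\mathbb E(df-\Lambda_j)^+$ is therefore at most $4\epsilon df$. Since the average of $\mathbb E\Lambda_j$ is $df$, the same bound holds for $\mathbb E(\Lambda_j-df)^+$. Thus
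$$\frac1{2n}\sum_j\mathbb E|\Lambda_j-df|\le8\epsilon\,df. \tag{7}$$

Now (5) gives $-s'\le pdf\,(s+5\epsilon)$. Hence $s(a)\ge(e^{-pdfa}-5\epsilon)^+$, and
$$f\ge\int_0^{\log(1/(5\epsilon))}e^{-z}\,h\Big(\frac z{pdf}\Big)\,dz. \tag{8}$$

Multiply (6) and (8) by $(pdf)^\theta$. Let $d\to\infty$, using (H) and dominated convergence, and then let $\epsilon\downarrow0$. Both bounds on $f^{\theta+1}(pd)^\theta$ tend to $\kappa\Gamma(\theta+1)$. Together with (2) and (7), this proves (a). ∎

## D Proof of Theorem 3

We show that the network enters an unbalanced regime far more easily than it leaves one. The only property of $G$ used, besides regularity, is (3).

Put $q=1-p$ if $\tau<\infty$, and $q=1$ otherwise. Define
$$\eta=q/4,\qquad M=4+64/\eta,\qquad\varphi=d^{-\theta/(\theta+1)}.$$
Constants $C$ depend only on $h$, $p$ and $\tau$. Further parameters are chosen in the order
$$K,T\ \longrightarrow\ L\ \longrightarrow\ \delta\ \longrightarrow\ d\ \longrightarrow\ n,$$
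with $\delta$ small and the others large. We require that $T$ and $1/\delta$ are integers, that $2\delta<\tau$, and that $e^{-2\kappa_2\delta}\ge3/4$. The state includes the phase of the calendar. Every step also holds with $A$ and $B$ interchanged.

Let $X_A$ and $X_B$ be the averages of $\psi(a_i)$ over the two sides. Inside $\langle\cdot,\cdot\rangle$, the symbol $\psi$ denotes the vector of these values. We use three facts repeatedly.

- Ageing raises $X_B$ at speed at most $\theta X_B^{1-1/\theta}$, by Jensen's inequality.
- No jump raises $X_B$.
- Failures on $A$ lower $X_B$ at mean rate at least $p\kappa_1\langle\psi,\psi\rangle$.

Call an asset of $A$ *mature* if its age is at least $\delta$, and let $\alpha(t)$ be the mature fraction of $A$. We say that $B$ is *quiet* at time $t$ on the event
$$Q_B(t)=\Big\{X_B(t)\le\frac Md,\ \text{ and at most }\frac{\eta n}{2d}\text{ failures occur on }B\text{ in }(t-\delta,t]\Big\}.$$
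Also let
$$R_B(t)=Q_B(t+\delta)\cap\{X_B\le2M/d\text{ and }\alpha\ge\eta\text{ throughout }[t,t+\delta]\}.$$

### Step 1: A quiet side stays quiet

We claim that, for any $L\ge1$,
$$\mathbb P\big(Q_B(t)\setminus R_B(t)\big)\le e^{-Ln/d}. \tag{9}$$
This holds in the stationary regime. It also holds from the initial state of part (b), with the convention that there are no marks or SOs before time 0.

Let $\sigma$ be the first time from $t$ onwards at which $\alpha<\eta$. Let $\zeta$ be the first such time at which $X_B\ge2M/d$. Put $y_i=\sum_{j\sim i}\psi(a_j)$ for $i\in A$.

If $\alpha\ge\eta$ and $X_B>(M-1)/d$, then at least $\eta n/2$ mature assets have $y_i>1$. Otherwise, apply Lemma 2(b), with $\eta/2$ in place of $\eta$, to the mature assets with $y_i\le1$. It gives
$$X_B\le\frac2d+\frac{64}{\eta d}+\frac1{d^2}\le\frac{M-1}d,$$
a contradiction.

Set
$$Z=e^{2LnX_B},\qquad\omega=e^{2Ln/d},\qquad\gamma=\tfrac14\eta\kappa_1\delta^\theta(1-e^{-p/2}).$$
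A failure of $i\in A$ multiplies $Z$ in expectation by
$$\prod_{j\sim i}\Big(1-p\big(1-e^{-2L\psi(a_j)}\big)\Big)\le e^{-py_i/2}.$$
Before $\sigma$, and when $Z>\omega^{M-1}$, these failures thus contribute a drift of at most $-2\gamma nZ$. Before $\zeta$, ageing contributes at most
$$2Ln\theta(2M/d)^{1-1/\theta}Z\le\gamma nZ,$$
because $\theta>1$ and $d$ is large. Before $\sigma\wedge\zeta$, the drift of $Z$ is therefore always at most
$$-\gamma nZ+2\gamma n\,\omega^{M-1}. \tag{10}$$

On $Q_B(t)$ we have $Z(t)\le\omega^M$. We bound the probability that $Q_B(t)$ occurs together with each of four events.

1. *The event $\zeta\le(t+\delta)\wedge\sigma$.* Since $Z(\zeta)=\omega^{2M}$, optional stopping in (10) gives the bound $(1+2\gamma n)/\omega$.

2. *The event that $\sigma\wedge\zeta>t+\delta$ and $X_B(t+\delta)>M/d$.* Apply Dynkin's formula to $e^{\gamma n(s-t)}Z(s)$. On $Q_B(t)$, the conditional expectation of $Z(t+\delta)\mathbf 1_{\{\sigma\wedge\zeta>t+\delta\}}$ is at most $e^{-\gamma n\delta}\omega^M+2\omega^{M-1}$. For $d\ge2L/(\gamma\delta)$, Markov's inequality gives the bound $3/\omega$.

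3. *More than $\eta n/(2d)$ failures occur on $B$ in $(t,(t+\delta)\wedge\zeta]$.* Their number is dominated by a Poisson variable of mean $2\kappa_2M\delta n/d$. The Chernoff bound is $(4e\kappa_2M\delta/\eta)^{\eta n/(2d)}$. This is at most $1/\omega$ once $\delta$ is small in terms of $L$.

4. *Fewer than $2\eta n$ assets of $A$ are free of marks and of successful SO tosses during $(t-\delta,t+\delta]$.* Given the phase, each asset is free independently with probability at least $3\eta$. Hoeffding's inequality gives the bound $e^{-2\eta^2n}\le1/\omega$.

Suppose that $Q_B(t)$ holds and none of these events occurs. At most $\eta n/d$ failures occur on $B$ in $(t-\delta,(t+\delta)\wedge\zeta]$, and they reach at most $\eta n$ assets. At least $\eta n$ of the free assets are therefore mature throughout $[t,(t+\delta)\wedge\zeta]$. Hence $\sigma>(t+\delta)\wedge\zeta$.

The absence of event 1 now gives $\zeta>t+\delta$. The absence of events 2 and 3 then gives $R_B(t)$. The four bounds sum to at most $(6+2\gamma n)/\omega$, which proves (9) for large $n$.

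### Step 2: A side at the Poisson level can become quiet

We claim that, from any state with $X_B(0)\le K\varphi$,
$$\mathbb P(Q_B(1))\ge\tfrac12e^{-C_Kn/d}, \tag{11}$$
where $C_K$ does not depend on $L$, $\delta$, $d$ or $n$.

Let $\mathbb P^*$ be the law of the process in which failures on $B$ are switched off. For any event $E$ concerning $[0,1]$,
$$\mathbb P\big(E,\ \text{no failure on }B\text{ in }(0,1]\big)=\mathbb E^*\big[\mathbf 1_Ee^{-I}\big],\qquad I=\int_0^1\sum_{j\in B}h(a_j(t))\,dt. \tag{12}$$

Under $\mathbb P^*$ the assets of $A$ are independent. Let $0\le s<t\le1$. Whatever its initial age, an asset of $A$ has its first renewal in $(s,t]$, caused by a failure, with probability at least
$$e^{-\kappa_2}q^{1+1/\tau}\kappa_1\int_s^tu^\theta\,du .$$
The integral is at least $(t-s)t^\theta/(\theta+1)$. So there is a $b>0$, depending only on $h$, $p$ and $\tau$, such that for $j\in B$,
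$$\mathbb P^*\big(j\text{ is not renewed in }(s,t]\big)\le e^{-bd(t-s)t^\theta}.$$

Let $Y=\min(a_j(t),t)$. The last bound gives $\mathbb E^*Y^\theta\le C\min\{t^\theta,(d\,t^\theta)^{-\theta}\}$. Moreover,
$$\psi(a_j(t))\le2^\theta\Big(Y^\theta+\psi(a_j(0))\,\mathbf 1_{\{j\text{ is not renewed in }(0,t]\}}\Big).$$
Averaging over $j$ yields
$$\mathbb E^*X_B(t)\le C\min\{t^\theta,\ d^{-\theta}t^{-\theta^2}\}+CK\varphi\,e^{-bd\,t^{\theta+1}}. \tag{13}$$

Put $t_0=d^{-1/(\theta+1)}$. Since $\theta>1$, the first term integrates to at most
$$C\big(t_0^{\theta+1}+d^{-\theta}t_0^{1-\theta^2}\big)=2C/d.$$
The second integrates to at most $CK\varphi t_0=CK/d$. Hence $\mathbb E^*I\le C_Kn/(4d)$ for a suitable $C_K$.

At $t=1$, (13) gives $\mathbb E^*X_B(1)=o(1/d)$. By Markov's inequality, the event $\{I\le C_Kn/d,\ X_B(1)\le M/d\}$ has $\mathbb P^*$-probability at least $1/2$. Now (12) gives (11).

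### Step 3: In equilibrium, one side is at most at the Poisson level

Ageing raises $W=X_B^{1/\theta}$ at speed at most 1. By concavity, a fall of $X_B$ by $\Delta$ lowers $W$ by at least $\Delta X_B^{1/\theta-1}/\theta$. Stationarity of $W$ and Lemma 2(a) with $\epsilon=1/2$ give
$$1\ge\frac{p\kappa_1d}{2\theta}\,\mathbb E\Big[X_B^{1/\theta-1}(X_A-\rho)^+(X_B-\rho)^+\Big].$$
For large $d$ we have $\varphi\ge2\rho$. If $K\ge1$ and both $X_A$ and $X_B$ exceed $K\varphi$, the integrand is at least $(K\varphi)^{1+1/\theta}/4\ge K/(4d)$. Therefore
$$\mathbb P\big(\min(X_A,X_B)>K\varphi\big)\le C/K. \tag{14}$$

### Step 4: In equilibrium, one side is quiet

Take $L=C_K+2$. By stationarity, $Q_B(1)\setminus Q_B(0)$ and $Q_B(0)\setminus Q_B(1)$ have the same probability. Bound the first from below by (11) and the Markov property, and the second from above by (9). This gives
$$\tfrac12e^{-C_Kn/d}\;\mathbb P\big(\{X_B(0)\le K\varphi\}\setminus Q_B(0)\big)\le\delta^{-1}e^{-Ln/d}.$$
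The probability on the left thus tends to 0 as $n\to\infty$. The same holds for $A$, so (14) gives
$$\mathbb P\big(Q_A(0)\cup Q_B(0)\big)\ge1-C/K-o(1). \tag{15}$$

### Step 5: The other side behaves as if isolated

Let $F\subset Q_B(t)$ be an event determined by the history up to time $t$. All integrals below are over $[t,t+T]$. By (9), outside an event of probability $o(1)$ as $n\to\infty$, the event $F$ implies that $X_B\le2M/d$ and $\alpha\ge\eta$ on this whole interval.

Dynkin's formula for $X_B$ gives
$$p\kappa_1\delta^\theta\,\mathbb E\Big[\mathbf 1_F\int\langle\mathbf 1_{\rm mature},\psi\rangle\Big]\le\frac Md+T\theta\Big(\frac{2M}d\Big)^{1-1/\theta}+o(1).$$
For fixed $T$ and $\delta$, the right side becomes arbitrarily small as $d$ and then $n$ grow. Lemma 2(b) therefore yields
$$d\,\mathbb E\Big[\mathbf 1_F\int X_B\Big]\le\frac{32}\eta\,\mathbb E\Big[\mathbf 1_F\int H(\alpha)\Big]+\sqrt\delta .$$

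On $F$, the expected number of renewals per asset of $A$ is at most
$$\kappa_2T+(T/\tau+1)+2\kappa_2MT+o(1).$$
The three terms count its own failures, the SOs and the USOs. An asset is immature for at most $\delta$ time units initially and after each renewal. Hence $\mathbb E[\mathbf 1_F\int(1-\alpha)]\le C\delta T$. Since $H(\alpha)\le2\sqrt{1-\alpha}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big[\mathbf 1_F\int X_B\Big]\le CT\sqrt\delta/d. \tag{16}$$

Let $N_A$ and $N_B$ count the failures on the two sides during $(t,t+T]$. By (16), the probability that $F$ occurs and a uniformly chosen asset of $A$ receives a USO in this interval is at most $CT\sqrt\delta$. Until its first USO, the asset agrees with an isolated asset that has the same age at time $t$ and the same marks and SO coins. Afterwards their hazard rates differ by at most $\kappa_2$. Thus
$$\Big|\frac{\mathbb E[\mathbf 1_FN_A]}{nT}-f_0\,\mathbb P(F)\Big|\le r(T)+CT\sqrt\delta,\qquad\frac{\mathbb E[\mathbf 1_FN_B]}{nT}\le\frac{C\sqrt\delta}d. \tag{17}$$
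Here $r(T)$ is the largest deviation from $f_0$ of the mean failure rate of an isolated asset over $T$ time units, taken over all initial ages and phases.

An isolated asset regenerates at its failures if $\tau=\infty$, and at its successful SO tosses otherwise. The mean time to the first regeneration is bounded uniformly in the initial state. The renewal reward theorem therefore gives $r(T)\to0$.

### Step 6: Conclusion

Choose $K$ and $T$ so that $C/K$ and $r(T)$ are below $\varepsilon/10$. Take $L$ as in Step 4. Choose $\delta$ small enough for Step 1 and so that $CT\sqrt\delta<\varepsilon/10$. Finally take $d$, and then $n$, large.

For (a), note that $f(G)=\mathbb E(N_A+N_B)/(2nT)$ in the stationary regime. Apply (17) to $F=Q_B(0)$, and apply its mirror image to $F=Q_A(0)\setminus Q_B(0)$. By (15), the remaining event has probability at most $C/K+o(1)$, and all hazard rates are at most $\kappa_2$. Summing the contributions gives $|f(G)-f_0/2|\le\varepsilon$.

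For (b), the event $Q_B(0)$ holds initially. For every integer $t\le e^{n/d}$, (9) and $L\ge2$ give $\mathbb P(Q_B(t))\ge1-\delta^{-1}e^{-n/d}$. Apply (17) with $F=Q_B(t)$. The complement of $F$ contributes $o(1)$, uniformly in $t$. ∎
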